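# A 1.575-Approximation for the Symmetric Multiple Depot, Multiple Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Vehicles stationed at several depots must visit a set of destinations at minimum total cost. Each vehicle either returns to its own depot or stays idle. For symmetric costs that satisfy the triangle inequality, this paper gives a deterministic polynomial-time algorithm with approximation factor 1.575, where the number of depots is part of the input. The best factor in the literature is $1+1/\sqrt2\approx1.707$. The main new ingredient is a version of Christofides' algorithm in which the parity correction is chosen by local search, so that it also connects destinations to depots. For any fixed $\varepsilon>0$, this version costs at most $(\frac32+\varepsilon)C_{opt}+\frac23(C_{opt}-C_f)$, where $C_f$ is the spanning forest bound. A greedy algorithm handles the instances on which $C_f$ is far below $C_{opt}$. The running time is a polynomial of very large degree.**

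## I. Introduction

A planner who sends several vehicles to a set of sites must divide the sites among the vehicles and order the sites of each vehicle. With one vehicle this is the Travelling Salesman Problem (TSP). An algorithm has *approximation factor* $\beta$ if its solution always costs at most $\beta$ times the optimum. Throughout, costs are symmetric and satisfy the triangle inequality.

For the TSP, doubling a minimum spanning tree gives the factor 2. Christofides [2] and Serdyukov [3] obtained $3/2$ by replacing the second copy of the tree with a matching, and this has since been improved only slightly [4].

Tree doubling extends to any number $k$ of depots. Rathinam, Sengupta and Darbha [5] proved the factor 2 for vehicles that return home. Rathinam and Sengupta [1] proved it, using matroid intersection, for vehicles that must end at distinct final locations that are not assigned in advance.

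The matching argument does not extend in the same way. A minimum forest can place an odd number of its odd-degree vertices on an optimal tour, and then half of that tour cannot correct them. The following results are known for vehicles that return home.

- The direct extension of Christofides' algorithm has the tight factor $2-1/k$ for $k\ge2$ [6].
- Factors of about $3/2$ are possible in time exponential in $k$ [7], [8], [9].
- The factor $3/2$ is possible for shortest-path metrics of unweighted graphs [11].
- For general metrics and arbitrary $k$, Zhao, Liu and Xiao [10] obtain $1+1/\sqrt2$. They construct a forest $F$ by a primal-dual method and bound their cost by $\frac32C_{opt}+\sqrt2\,(C_{opt}-c(F))$.

The contributions of this paper, for arbitrary $k$, are the following.

- An algorithm of cost at most $(\frac32+\varepsilon)C_{opt}+\frac23(C_{opt}-C_f)$, for any fixed $\varepsilon>0$ (Theorem IV.1).
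- The approximation factor $1.575$ for vehicles that return home (Theorem IV.2).
- As a consequence, the factor $1.882$ for the more general problem of [1] (Corollary IV.1).

The first algorithm fixes only part of the minimum forest. It then searches for a parity correction that also supplies much of the missing connectivity. An optimal solution splits into two parity corrections. Each costs half of the optimum on average, and each also provides, on average, half of its connectivity. A local optimum of a suitable potential inherits both properties.

Several ideas come from earlier work.

- Letting the parity correction reconnect a forest is due to Sebő and van Zuylen [12]. It is developed further in [13] and in [14], where a join receives discounts for crossing given regions.
- Repairing parity along a forest on the optimal tours appears in [7], [9], [10]. Charging that forest to the largest label on each tour, and putting a label-dependent surcharge on edges, are from [10].
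- Relative greedy algorithms go back to Zelikovsky [15]. Traub and Zenklusen [16] combine them, and potential-guided local search, with large moves found by dynamic programming.
- The dynamic program in the appendix adapts the method of guessing the edges in lightly crossed distance cuts [8], [17], [18].
- Related estimates of what partial routes save on a connecting forest appear in [19], [20].

## II. Formulation of the Multiple Depot, Multiple TSP

Let $V\neq\emptyset$ be the set of destinations and $S\neq\emptyset$ the set of depots. Put $U=V\cup S$ and $n=|U|$. The costs $c(u,v)$ are rational and form a metric on $U$. Vertices at distance zero can be merged, so we assume that distinct vertices have positive distance.

Edge sets may be multisets, and $+$ denotes their union with multiplicities. A function on edges or vertices is extended to sets by summation. The set of odd-degree vertices of $X$ is $\mathrm{odd}(X)$.

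*Problem II.1 (MDTSP):* Find closed tours of minimum total cost, at most one from each depot, that together visit every destination.

This is the special case of the problem of [1] in which a final location and one extra destination are placed at every depot.

By shortcutting Euler tours, it suffices to find a multigraph with even degrees in which every destination is connected to a depot. We fix an optimal solution $P$, of cost $C_{opt}$. Its tours $P_1,\dots,P_k$ partition $U$, and each contains one depot. An idle depot is a tour without edges, and a tour with one destination consists of two parallel edges.

### A. The forest bound and its pieces

Contract $S$ to a single root. Let $T$ be the minimum spanning tree of the contracted graph, with ties broken by a fixed order of the edges, and let $C_f=c(T)$. Then $C_f\le C_{opt}\le2C_f$.

Let $G_\theta$ be the graph on $U$ formed by the edges of cost at most $\theta$. By Kruskal's algorithm, the cheapest edge set whose addition to a given set $X$ connects every destination to a depot has cost

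$$\int_0^\infty\#\{\text{components of }X+G_\theta\text{ without a depot}\}\,d\theta. \tag{1}$$

For $X=\emptyset$ this equals $C_f$.

The *height* $t(v)$ is the least $\theta\ge0$ for which $v$ is connected to a depot in $G_\theta$. For an edge $e$, let $t^+(e)$ and $t^-(e)$ be the larger and the smaller height of its ends, and put

$$\Delta(e)=t^+(e)-t^-(e).$$

The *piece* of a destination $v$ is its component in the graph of edges of cost strictly less than $t(v)$. We also regard $S$ as a piece, the *root piece*, of height 0. A *link* is an edge between different pieces.

*Lemma II.1:*

i. The pieces partition $U$, and all vertices of a piece $K$ have the same height $t_K$.

ii. Every link $e$ satisfies $c(e)\ge t^+(e)$.

iii. For $K\ne S$, the edges of $T$ inside $K$ form a spanning tree $B_K$ of $K$, and each of them costs less than $t_K$.

iv. The links of $T$ form a tree on the pieces. When it is rooted at $S$, the parent edge of $K$ costs $t_K$ and leads to a piece of height at most $t_K$.

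*Proof:* Let $u$ lie in the piece of $v$. The two vertices are joined by edges cheaper than $t(v)$. Hence $t(u)\le t(v)$, and $t(u)<t(v)$ would contradict the definition of $t(v)$. This proves (i). An edge at $u$ that is cheaper than $t(u)$ stays in the piece of $u$, which proves (ii). Statement (iii) follows from Kruskal's algorithm.

The most expensive edge on the path in $T$ from $v\in K$ to the root costs $t_K$. This path contains the parent edge of $K$, so (iv) follows from (ii). ■

With $B=\bigcup_KB_K$ we obtain

$$C_f=c(B)+\sum_Kt_K. \tag{2}$$

### B. A search problem for closed walks

Both algorithms of Section III repeatedly look for a valuable closed walk. We formulate this search once. Fix a rational $\varepsilon\in(0,\frac12]$. The notation $O(\varepsilon)$ hides absolute constants only.

A *step system* with parameter $\kappa\ge1$ consists of the following.

i. A finite set of *steps*. A step $a$ has a tail and a head in $U$, possibly equal. It has a positive *size* $s(a)\ge c(\mathrm{tail}(a),\mathrm{head}(a))$ and a *value* $\mathrm{val}(a)\le\kappa s(a)$.

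ii. Among the steps, a *plain* step from $u$ to $v$ for all $u\ne v$, of size $c(u,v)$ and value $-c(u,v)$.

iii. A list of *conflicts*. A conflict is a nonempty multiset of at most $\kappa$ steps, none of them plain. Any two members $a,b$ of a conflict satisfy

$$c(\mathrm{tail}(a),\mathrm{tail}(b))\le\kappa\,(s(a)+s(b)). \tag{3}$$

A *walk* is a sequence of steps, each beginning where the previous one ends. A walk or a multiset of steps is *legal* if it contains no conflict.

For a nonempty walk $W$, let $d(W)$ be the distance between its two ends, and let $s_{\max}(W)$ be the largest size of one of its steps. A walk is *taut* if each of its nonempty contiguous subwalks $W$ satisfies

$$d(W)+s_{\max}(W)\ge\varepsilon\,s(W). \tag{4}$$

A closed walk is *thin* if it is a concatenation of at most three taut walks. The empty walk is thin.

The next two statements say that every closed walk can be cut cheaply into thin ones, and that one can compete with all thin walks in polynomial time. Both are proved in the appendix.

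*Lemma II.2:* Let $W$ be a closed walk from $u$ with $p\ge1$ steps. There are thin closed walks $W_0,\dots,W_q$, with $q<p$ and at most $p+1$ steps each, such that:

i. Together they consist of the steps of $W$, each used once, and additional plain steps of total size at most $4\varepsilon s(W)$.

ii. $W_0$ starts at $u$, and $\sum_{i\ge1}s_{\max}(W_i)\le2\varepsilon s(W)$.

*Theorem II.1:* Fix $\varepsilon$ and $\kappa$. Given a step system, a vertex $u$ and an integer $m$, one can compute a legal closed walk from $u$, with at most $m$ steps, whose value is at least

$$\mathrm{val}(W)-\varepsilon s(W)$$

for every legal thin closed walk $W$ from $u$ with at most $m$ steps. The algorithm is deterministic, and its running time is polynomial in $m$ and the size of the input.

## III. Upper Bounds

### A. A parity correction that also connects

Call a multiset $J$ a *join* if $\mathrm{odd}(J)=\mathrm{odd}(B)$. Then $B+J$ has even degrees, but some pieces may not be connected to a depot. The potential defined below accounts for these pieces.

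A *level* is an integer power of $1+\varepsilon$. For $x>0$, let $\langle x\rangle$ be the smallest level that is at least $x$. Give each link $e$ the weight

$$w(e)=\big\langle c(e)+\tfrac13\Delta(e)\big\rangle .$$

Join each piece $K\neq S$ to the root piece by an *auxiliary edge* of weight $L_K=\langle2t_K\rangle\le3t_K$.

For a multiset $X$, let $h(X)$ be the minimum weight of a spanning tree on the pieces that uses only auxiliary edges and links of $X$. The potential of a join is

$$\Phi(J)=c(J)+2h(J).$$

For a join $J$, fix a tree attaining $h(J)$, and let $Y\subseteq J$ be its set of links.

*Lemma III.1:* From a join $J$ one can construct, in polynomial time, a solution of cost at most $c(B)+c(J)+h(J)-w(Y)$.

*Proof:* Order the pieces by height, and pieces of equal height by their depth in the tree of Lemma II.1(iv). Every piece then comes after its parent.

Consider a component of $Y$, as a graph on the pieces, that does not contain $S$. The tree attaining $h(J)$ attaches it by one auxiliary edge, say at $K$. Let $K'$ be the first piece of the component. Add two copies of the parent edge of $K'$, at cost $2t_{K'}\le L_K$.

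That edge leads to a component with an earlier first piece. By induction, all components become connected to $S$. Together with $B+J$, the added edges give a solution, and they cost at most $h(J)-w(Y)$. ■

We next describe the moves that are available at $J$.

**Removing edges.** Root the tree attaining $h(J)$ at $S$. Each $e\in Y$ is the parent edge of a piece $K_e$ in this tree. Put

$$\ell(e)=L_{K_e}-w(e),$$

which is nonnegative because the tree is minimum. Put $\ell(e)=0$ for the other edge copies in $J$. Replacing parent edges by auxiliary edges shows that $h(J-R)\le h(J)+\ell(R)$ for every $R\subseteq J$.

For a level $\theta$, let $\nu_\theta(X)$ be the number of components formed on the pieces by the auxiliary edges and links of $X$ that have weight at most $\theta$. All weights are levels, so

$$h(X)=\sum_\theta\varepsilon\theta\,(\nu_\theta(X)-1). \tag{5}$$

The number of components of a graph is a supermodular function of its edge set. Hence, for every multiset $Q$,

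$$h(J-R+Q)-h(J+Q)\le h(J-R)-h(J)\le\ell(R). \tag{6}$$

**Adding edges.** The components counted by $\nu_\theta(J)$ are the *clusters* at level $\theta$. A cluster is *active* if it does not contain $S$ and some link of weight at most $\theta$, not necessarily in $J$, has an end in it.

Every piece $K$ of an active cluster satisfies

$$t_K\le\theta<3t_K. \tag{7}$$

The first inequality holds because $K$ meets a link of weight at most $\theta$. The second holds because $L_K>\theta$.

An active cluster $D$ is *small* if $\sum_{K\in D}(c(B_K)+\theta)\le\theta/\varepsilon$, and *large* otherwise. The vertex set of a small cluster has diameter at most $\theta/\varepsilon$.

*Lemma III.2:* $\displaystyle\sum_\theta\varepsilon\theta\cdot\#\{\text{large clusters at level }\theta\}\le4\varepsilon C_f$.

*Proof:* By (7), a large cluster $D$ satisfies $1<\varepsilon\sum_{K\in D}(c(B_K)/t_K+1)$. A piece $K$ belongs to active clusters only at levels in $[t_K,3t_K)$. The sum of $\varepsilon\theta$ over these levels is at most $3(1+\varepsilon)t_K-t_K\le4t_K$. The total is therefore at most $4\varepsilon\sum_K(c(B_K)+t_K)$, and (2) applies. ■

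A *token* is a pair $(\theta,D)$, where $D$ is a small cluster at level $\theta$. Its *worth* is $\varepsilon\theta$. A link $g$ *may hold* this token if $w(g)\le\theta$ and exactly one end of $g$ lies in $D$. In that case Lemma II.1(ii) and (7) give

$$c(g)\le\theta<3c(g). \tag{8}$$

**The step system of $J$.** Besides the plain steps there are two kinds of steps, each available in both directions.

- A *removal step* for each edge copy $e$ of $J$. Its size is $c(e)$ and its value is $c(e)-2\ell(e)$.
- An *addition step* for each link $g$ and each set of tokens that $g$ may hold, with at most one token per level. Its size is $c(g)$. Its value is $2(1-\varepsilon)\Lambda-c(g)$, where $\Lambda$ is the total worth of its tokens.

The conflicts are:

(a) two removal steps for the same edge copy;

(b) two addition steps that hold the same token;

(c) $q$ addition steps, $2\le q\le1/\varepsilon$, that hold distinct tokens $(\theta,D_1),\dots,(\theta,D_q)$, where the $i$-th link joins $D_i$ to $D_{i+1}$ and $D_{q+1}=D_1$.

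By (8), a link can hold tokens at only $O(1/\varepsilon)$ levels. The system therefore has polynomial size for fixed $\varepsilon$. Also by (8), an addition step has value at most $7c(g)$.

In a conflict of type (b) or (c) at level $\theta$, all sizes exceed $\theta/3$ and all tails are within distance $2\theta/\varepsilon^2$ of each other. Conflicts of type (a) clearly satisfy (3). So this is a step system with $\kappa=3/\varepsilon^2$.

Let $W$ be a legal closed walk. Let $R$ be the edges of its removal steps and $Q$ the edges of its other steps. *Applying* $W$ replaces $J$ by $J-R+Q$.

*Lemma III.3:* Applying a legal closed walk $W$ gives a join and lowers $\Phi$ by at least $\mathrm{val}(W)$.

*Proof:* By (a), $R\subseteq J$. Since $R+Q$ has even degrees, the result is a join.

Fix a level $\theta$ and contract its clusters. Direct each edge of $Q$ that holds a token $(\theta,D)$ away from $D$. By (b), all out-degrees are at most one, so the cycles among these edges are directed and pairwise disjoint. By (c), each cycle has more than $1/\varepsilon$ edges. Hence at least a $1-\varepsilon$ fraction of these edges forms a forest.

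By (5), $h(J)-h(J+Q)$ is at least $1-\varepsilon$ times the worth of all tokens in $W$. Combining this with (6) proves the claim. ■

**Algorithm 1.** Put $m=(n+1)^2$.

i. Start with $J=B$.

ii. Build the step system of $J$ and run the algorithm of Theorem II.1 from every vertex.

iii. If some returned walk has value greater than $\varepsilon C_f/m$, apply it. Then delete two copies of any edge that has at least three copies, for as long as possible, and go back to step ii.

iv. Otherwise, return the solution of Lemma III.1.

The deletions in step iii preserve parity and do not change $h$. Initially $\Phi\le6C_f$, by (2). Hence there are at most $6m/\varepsilon$ improvements, and the running time is polynomial. Throughout, $|J|\le n^2$, $c(J)\le6C_f$ and $h(J)\le3C_f$.

Let $\tau_i$ be the largest height of a vertex on the optimal tour $P_i$.

*Theorem III.1:* The solution of Algorithm 1 costs at most

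$$c(B)+h(P)+\sum_i\tau_i+\tfrac12C_{opt}+O(\varepsilon)C_{opt}.$$

*Proof:* Let $J$ be the final join, with $Y$ and $\ell$ as above. We construct two collections of moves from $P$ and use the fact that none of them improves $J$ by much.

*Step 1: Parity between tours.* Contract each tour $P_i$ to a vertex in the graph $(U,B+Y)$. Delete loops and cycles, including pairs of parallel edges, until a forest $A\subseteq B+Y$ remains. The deleted set $B+Y-A$ has an even number of edges leaving each tour. Hence each tour contains an even number of vertices of $\mathrm{odd}(B+Y-A)$.

Root each tree of $A$, and assign each edge to the tour at its child end. No tour receives two edges, so

$$\sum_{e\in A}t^-(e)\le\sum_i\tau_i. \tag{9}$$

Write $A_B=A\cap B$ and $A_Y=A\cap Y$, and put

$$R=(J-Y)+A_Y\subseteq J.$$

Since $\mathrm{odd}(J)=\mathrm{odd}(B)$, we have $\mathrm{odd}(R+A_B)=\mathrm{odd}(B+Y-A)$.

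These odd vertices cut each tour into an even number of paths. Assign the paths alternately to $P^1$ and $P^2$. A tour without odd vertices goes entirely to $P^1$. Then $P=P^1+P^2$, and $R+A_B+P^j$ has even degrees for $j=1,2$.

*Step 2: Tokens for the optimal solution.* At each level $\theta$, contract the clusters and choose a maximal forest among the links of $P$ of weight at most $\theta$. It has $\nu_\theta(J)-\nu_\theta(J+P)$ edges. Direct each of its trees towards one node, choosing the cluster of $S$ when the tree contains it.

Each forest edge now leaves an active cluster $D$, and different edges leave different clusters. Give the edge the token $(\theta,D)$ if $D$ is small. This assignment contains no conflict of type (b) or (c).

Let $\Lambda$ be the total worth of the assigned tokens. By (5), Lemma III.2 and $h(J+P)\le h(P)$,

$$h(J)-h(P)-4\varepsilon C_f\le\Lambda\le h(J)\le3C_f. \tag{10}$$

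*Step 3: Local optimality.* For $j=1,2$, turn $R+A_B+P^j$ into a multiset $E_j$ of steps. Use removal steps for $R$. Use addition steps, with the tokens of Step 2, for the links of $P^j$. Use plain steps for the remaining edges. Direct the steps along Euler tours of the components.

The multiset $E_j$ is legal and has fewer than $m$ steps. Its size is at most $c(J)+c(B)+C_{opt}\le8C_{opt}$.

Apply Lemma II.2 to each Euler tour. This gives at most $m$ legal thin closed walks, each with at most $m$ steps. Because the algorithm has stopped, Theorem II.1 implies that each such walk $W$ satisfies

$$\mathrm{val}(W)\le\varepsilon C_f/m+\varepsilon s(W).$$

The added plain steps have total size at most $4\varepsilon s(E_j)$. Summing over the walks gives $\mathrm{val}(E_j)\le O(\varepsilon)C_{opt}$. The average of these two inequalities is

$$c(R)-2\ell(A_Y)-c(A_B)-\tfrac12C_{opt}+(1-\varepsilon)\Lambda\le O(\varepsilon)C_{opt}.$$

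With (10), this becomes

$$c(R)+h(J)\le h(P)+\tfrac12C_{opt}+c(A_B)+2\ell(A_Y)+O(\varepsilon)C_{opt}. \tag{11}$$

*Step 4: The cost.* We have $c(J)=c(R)+c(Y)-c(A_Y)$ and $w(Y)\ge c(Y)+\frac13\Delta(A_Y)$. By Lemma III.1 and (11), the solution costs at most

$$c(B)+h(P)+\tfrac12C_{opt}+c(A_B)+\sum_{e\in A_Y}\Big(2\ell(e)-c(e)-\tfrac13\Delta(e)\Big)+O(\varepsilon)C_{opt}.$$

For $e\in A_B$, Lemma II.1(iii) gives $c(e)\le t^-(e)$. For $e\in A_Y$, we have $\ell(e)\le2(1+\varepsilon)t^+(e)-c(e)-\frac13\Delta(e)$. Since $c(e)\ge t^+(e)$,

$$2\ell(e)-c(e)-\tfrac13\Delta(e)\le4(1+\varepsilon)t^+(e)-3c(e)-\Delta(e)\le t^-(e)+4\varepsilon c(e).$$

This inequality is the reason for the coefficient $\frac13$ in the weights. The theorem now follows from (9) and $c(A_Y)\le c(J)\le6C_f$. ■

### B. A greedy algorithm

Order the vertices arbitrarily, with the depots first. For $v\in V$, let the *prize* $\pi(v)$ be the least $\theta$ for which $v$ is connected in $G_\theta$ to an earlier vertex.

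*Lemma III.4:* We have $\pi(V)=C_f$. Moreover, let $V'\subseteq V$, and suppose that $X$ has even degrees and connects every destination outside $V'$ to an earlier vertex. Then $X$ can be completed to a solution at an additional cost of at most $2\pi(V')$.

*Proof:* The destinations with $\pi(v)>\theta$ are exactly the first vertices of the components of $G_\theta$ without a depot. So (1) gives $\pi(V)=C_f$.

The first vertex of a component of $X+G_\theta$ without a depot lies in $V'$ and has prize greater than $\theta$. By (1), the cheapest connecting set costs at most $\pi(V')$. Add two copies of it. ■

Let $V'$ be the set of destinations whose prizes are not yet collected, and let $\lambda\in(0,2]$ be a price. Consider the step system with the plain steps and one *claim* for each $v\in V'$. The claim has tail and head $v$, size $\pi(v)$ and value $\lambda\pi(v)$. Two claims of the same vertex form a conflict. Here $\kappa=2$.

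The *candidates* are the walks returned by Theorem II.1, with $m=2n+1$, in the following runs:

- from each depot, with all claims available;
- from each vertex and for each $\tau\in\{\pi(v):v\in V'\}$, with only the claims of size at most $\tau$ available.

A candidate $Q$ *collects* those claimed vertices that it connects to an earlier vertex. Let $p(Q)$ be their total prize, and let $c(Q)$ be the cost of its plain steps.

A candidate of the first kind collects all its claims. A candidate of the second kind collects all but possibly the earliest. Hence

$$\lambda p(Q)-c(Q)\ \ge\ \begin{cases}\mathrm{val}(Q)&\text{for the first kind,}\\ \mathrm{val}(Q)-2\tau&\text{for the second kind.}\end{cases} \tag{12}$$

**Algorithm 2.** For each $\Omega=(1+\varepsilon)^jC_f$ between $C_f$ and $2(1+\varepsilon)(1+23\varepsilon)C_f$, do the following, and return the cheapest result.

i. Start with $X=\emptyset$ and $V'=V$.

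ii. While $\pi(V')>\Omega/2$, put $\lambda=\Omega/\pi(V')$ and look for a candidate with $\lambda p(Q)>c(Q)$. If there is none, leave the loop. Otherwise, add its edges to $X$ and remove the collected vertices from $V'$.

iii. Complete $X$ by Lemma III.4.

Every iteration collects at least one vertex, so the running time is polynomial.

*Theorem III.2:* The solution of Algorithm 2 costs at most

$$\Big(1+\ln\frac{2C_f}{C_{opt}}+O(\varepsilon)\Big)C_{opt}.$$

*Proof:* Consider a run with $1+23\varepsilon\le\Omega/C_{opt}\le(1+\varepsilon)(1+23\varepsilon)$. We first show that step ii always finds a candidate.

Write each nonempty optimal tour as a closed walk from its depot, using plain steps and claiming each of its vertices in $V'$. These walks have total value $\Omega-C_{opt}\ge23\varepsilon C_{opt}$ and total size at most $2C_{opt}$. Cut them by Lemma II.2, and discard the resulting walks that contain no claim. Discarding does not lower the total value.

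Compare each remaining walk $W_0$ with the candidate of the first kind at its depot. Compare each remaining $W_i$, $i\ge1$, with the candidate of the second kind at its starting vertex, taking for $\tau$ the largest size of one of its claims. There are three losses:

- the added plain steps cost at most $8\varepsilon C_{opt}$;
- the errors in Theorem II.1 total at most $2\varepsilon(1+4\varepsilon)C_{opt}\le6\varepsilon C_{opt}$;
- the terms $2\tau$ in (12) total at most $8\varepsilon C_{opt}$.

The values $\lambda p(Q)-c(Q)$ of these candidates therefore have a positive sum, so one of them is positive.

An iteration that lowers $\pi(V')$ from $y_1$ to $y_0$ costs at most

$$\frac{\Omega}{y_1}(y_1-y_0)\le\int_{y_0}^{y_1}\min\{2,\Omega/y\}\,dy.$$

At the end $\pi(V')\le\Omega/2$, so the completion costs at most the same integral from $0$ to $\pi(V')$. Since $C_f\ge C_{opt}/2$, the total cost is at most

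$$\int_0^{C_f}\min\{2,\Omega/y\}\,dy\le\frac{\Omega}{C_{opt}}\int_0^{C_f}\min\{2,C_{opt}/y\}\,dy=\Omega\Big(1+\ln\frac{2C_f}{C_{opt}}\Big).\qquad■$$

## IV. Lower Bounds and the Approximation Factor

Two lower bounds on $C_{opt}$ turn Theorem III.1 into a performance guarantee. The first says that a solution pays for its changes in height in addition to the forest bound.

*Lemma IV.1:* $C_{opt}\ge C_f+\frac12\Delta(P)$.

*Proof:* Fix $\theta>0$. Partition $U$ into the $n_\theta$ components of $G_\theta$ without a depot and one further class, $\{v:t(v)\le\theta\}$. Edges between different classes cost more than $\theta$.

At least two edges of $P$ leave each class without a depot. Let $q_\theta$ be the number of edges of $P$ that leave the last class. Counting edge ends shows that $P$ has at least $n_\theta+q_\theta/2$ edges of cost greater than $\theta$. Integrate over $\theta$, using $\int n_\theta\,d\theta=C_f$ and $\int q_\theta\,d\theta=\Delta(P)$. ■

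*Lemma IV.2:* There is a set $T'\subseteq P$ of links that forms a spanning tree on the pieces and satisfies

$$C_{opt}\ge c(B)+c(T')+\sum_i\tau_i.$$

*Proof:* A nonempty tour $P_i$ connects all its vertices to a depot, so its longest edge costs at least $\tau_i$. Delete a longest edge from every nonempty tour. After $S$ is contracted, the remainder $P^-$ is a spanning tree of cost at most $C_{opt}-\sum_i\tau_i$.

Every edge of $B\subseteq T$ is the first edge of some cut in the order used to define $T$. Hence the minimum spanning tree of $B\cup P^-$, taken in the same order, contains $B$. It costs at most $c(P^-)$. Its edges outside $B$ form the required set $T'$. ■

*Theorem IV.1:* For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm for the metric MDTSP, with any number of depots, whose solution costs at most

$$\Big(\frac32+\varepsilon\Big)C_{opt}+\frac23\,(C_{opt}-C_f).$$

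*Proof:* The tree of Lemma IV.2 gives

$$h(P)\le w(T')\le(1+\varepsilon)\big(c(T')+\tfrac13\Delta(P)\big).$$

By Theorem III.1 and Lemma IV.2, Algorithm 1 therefore costs at most $\frac32C_{opt}+\frac13\Delta(P)+O(\varepsilon)C_{opt}$. Apply Lemma IV.1 and rescale $\varepsilon$. ■

*Theorem IV.2:* The metric MDTSP, with the number of depots as part of the input, has a deterministic polynomial-time algorithm with approximation factor $1.575$.

*Proof:* Return the cheaper of the solutions of Algorithms 1 and 2. With $x=C_f/C_{opt}$, its cost divided by $C_{opt}$ is at most

$$\min\Big\{\frac{13}{6}-\frac{2x}{3},\ 1+\ln2x\Big\}+O(\varepsilon).$$

For $x\ge0.888$ the first term is below $1.5747$. For $x\le0.888$ the second term is below $1.5744$. A sufficiently small constant $\varepsilon$ gives the result. ■

The theorem also applies to the problem of [1]. There, $k$ vehicles leave $k$ given starting locations, each visits at least one destination, and each ends at a different one of $k$ given final locations.

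*Corollary IV.1:* For metric costs and arbitrary $k$, the problem of [1] has a deterministic polynomial-time algorithm with approximation factor $1.882$.

*Proof:* Let $C^*$ be the optimum. By a minimum cost flow, compute the cheapest set $M$ of $k$ disjoint paths of the form start, destination, final location.

The constrained forest of [1] is found by matroid intersection and costs at most $C^*$. Each of its $k$ trees contains a path from a start to a final location through at least one destination. These paths cost at least $c(M)$ in total. Doubling only the edges outside them gives a solution of cost at most $2C^*-c(M)$.

Next, treat all starting and final locations as depots. An optimal solution together with $M$ has even degrees, so this MDTSP instance has optimum at most $C^*+c(M)$. Splice the tours of Theorem IV.2 into the paths of $M$ and shortcut, keeping the destination that $M$ gives to each vehicle. This solution costs at most $1.575\,C^*+2.575\,c(M)$.

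Averaging the two bounds with weights $2.575$ and $1$ shows that the cheaper solution costs at most $\frac{6.725}{3.575}C^*\le1.882\,C^*$. ■

## V. Conclusions

For symmetric metric costs and any number of depots, closed tours within a factor $1.575$ of the optimum can be computed in deterministic polynomial time. The main step chooses the parity correction by a local search that rewards the connectivity it provides.

The factor $3/2$ is not reached. Apart from the $\varepsilon$ term, the excess over $3/2$ in the analysis of Algorithm 1 is the surcharge $\frac13\Delta(P)$, and it is open whether this can be avoided. The guarantees are relative to the optimum and give no bound for a Held–Karp type relaxation. The exponent of the running time is very large, so a practical algorithm with the same factor also remains to be found.

## VI. Appendix

### A. Proof of Lemma II.2

Regard $W$ as a sequence that starts and ends at $u$. While the current sequence is not taut, choose an inclusion-minimal contiguous subwalk $W'$ that violates (4). It has more than $1/\varepsilon\ge2$ steps.

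Output $W'$, closed by a plain step from its last vertex to its first. In the current sequence, replace $W'$ by a plain step from its first vertex to its last. Both plain steps are omitted if the two ends coincide. The taut sequence that finally remains is $W_0$.

By minimality, $W'$ without its last step is taut. A single step is also taut, so every output is thin. Each operation shortens the sequence by at least two steps, which gives the bounds on $q$ and on the numbers of steps.

An operation lowers the size of the sequence by at least $(1-\varepsilon)s(W')$. Hence the sizes $s(W')$ sum to at most $2s(W)$. Each operation creates at most two plain steps, each of size less than $\varepsilon s(W')$. Every step of its output also has size less than $\varepsilon s(W')$. This proves (i) and (ii). ■

### B. Proof of Theorem II.1

By trying every number of steps up to $m$, and also the empty walk, it suffices to compete with walks of exactly $m\ge1$ steps.

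**Time expansion.** The *nodes* are the pairs $(v,i)$ with $v\in U$ and $0\le i\le m$. Each step $a$ and each $i\ge1$ give an *arc* from $(\mathrm{tail}(a),i-1)$ to $(\mathrm{head}(a),i)$. The arc inherits the tail, head, size, value and conflicts of $a$.

For $i<i'$ there is also a *jump* from $(v,i)$ to $(v',i')$, of value $-c(v,v')$. It represents a plain step, or no step if $v=v'$. For a multiset $H$ of arcs and jumps, let $\partial H$ give the out-degree minus the in-degree at every node.

A *task* $(\mathcal A,Z,b)$ consists of disjoint arc sets $\mathcal A$ and $Z$ and an integer function $b$ on the nodes. A *solution* is a multiset $H$ of jumps and arcs of $\mathcal A$ such that $\partial H=b$ and $H+Z$ is legal.

In the initial task, $\mathcal A$ contains all arcs and $Z=\emptyset$. The function $b$ is $1$ at $(u,0)$, $-1$ at $(u,m)$ and zero elsewhere. The network is acyclic, so a solution of this task is a single path. It represents a legal closed walk from $u$ with at most $m$ steps.

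**Intervals.** For a vertex $x$, put $f(v)=c(x,v)$, and give each arc $a$ the interval

$$I(a)=\big[f(\mathrm{tail}(a))-\kappa s(a),\ f(\mathrm{tail}(a))+\kappa s(a)\big].$$

This interval contains $f(\mathrm{tail}(a))$ and $f(\mathrm{head}(a))$, and these two numbers differ by at most $s(a)$. By (3), the intervals of the members of a conflict intersect pairwise. They therefore have a common point.

Mark all interval endpoints and all numbers $f(v)$. Choose one *cut point* strictly between each two consecutive marks, and add the cut points $\pm\infty$.

**The recursion.** Let $N$ be a constant, chosen below. The procedure $\mathrm{Solve}_0$ fails if $Z$ is not legal. Otherwise it finds a best solution that uses only jumps, by a minimum cost flow, and it fails if there is none.

For $d\ge1$, the procedure $\mathrm{Solve}_d$ returns the best of the result of $\mathrm{Solve}_0$ and the results of the following computation, performed for every $x\in U$.

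i. A *state* is a pair $(\lambda,X)$. Here $\lambda$ is a cut point, and $X\subseteq\mathcal A$ consists of at most $N$ arcs whose intervals contain $\lambda$.

ii. A *transition* from $(\lambda,X)$ to $(\lambda',X')$ requires $\lambda<\lambda'$. It also requires that every arc of $X\cup X'$ whose interval contains both cut points lies in $X\cap X'$.

iii. The *subtask* of this transition is $(\mathcal A',Z\cup X\cup X',b')$, where
$$\mathcal A'=\{a\in\mathcal A:I(a)\subset(\lambda,\lambda')\}.$$
The function $b'$ equals $b-\partial(X\cup X')$ at the nodes $(v,i)$ with $\lambda<f(v)<\lambda'$, and is zero elsewhere.

iv. Run $\mathrm{Solve}_{d-1}$ on the subtask. If it fails, discard the transition. If it returns $H'$, give the transition the value $\mathrm{val}(X'\setminus X)+\mathrm{val}(H')$.

v. Find a path of transitions of maximum value from $(-\infty,\emptyset)$ to $(+\infty,\emptyset)$, if one exists. The result $H$ consists of the arcs of its states, each taken once, and the solutions $H'$ of its transitions.

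For constant $N$ and $d$, the running time is polynomial.

*Lemma VI.1:* The multiset $H$ is a solution of the task, and its value equals the value of the path.

*Proof:* We use induction on $d$. By (ii), an arc that occurs in one state of the path occurs in exactly those states of the path whose cut points lie in its interval. These states are consecutive, so the value of the arc is counted once.

Take a node $(v,i)$ and the transition $(\lambda,X)\to(\lambda',X')$ of the path with $\lambda<f(v)<\lambda'$. A state arc at this node has an interval that contains $f(v)$, and hence also $\lambda$ or $\lambda'$. So it lies in $X\cup X'$. The solutions of all other subtasks are balanced at this node. The definition of $b'$ now gives $\partial H=b$ there.

Suppose that $H+Z$ contains a conflict. Its intervals share a point, which lies in $[\lambda,\lambda']$ for some transition of the path. Every arc of $H$ whose interval contains this point belongs to $X$, to $X'$, or to the solution $H'$ of that transition. The conflict thus lies in $H'+(Z\cup X\cup X')$, which is legal by induction. This is a contradiction. ■

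**Following a given walk.** Fix a legal thin closed walk from $u$ with $m$ steps, and let $\Gamma$ be its set of arcs. A task *tracks* $W\subseteq\Gamma$ if

$$W=\Gamma\cap\mathcal A,\qquad Z\subseteq\Gamma,\qquad b=\partial W.$$

The initial task tracks $\Gamma$. The *loss* of a procedure on such a task is $\mathrm{val}(W)$ minus the value that it returns. Replacing each arc of $W$ by a jump gives a solution of value at least $-s(W)$. Hence every $\mathrm{Solve}_d$ succeeds on this task, with loss at most

$$(\kappa+1)\,s(W). \tag{13}$$

To *split* a tracking task with a vertex $x$ and a bound $N'\le N$, take all cut points that lie in the intervals of at most $N'$ arcs of $W$. At each of them, take the state formed by exactly these arcs. Call the arcs in these states *fixed*.

These states form a path of transitions. Its subtasks track sets that partition the unfixed arcs of $W$. Therefore the loss of $\mathrm{Solve}_d$ is at most the sum of the losses of $\mathrm{Solve}_{d-1}$ on the subtasks. A split has two further properties.

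*(P1) The union of the intervals of the unfixed arcs has length at most $2\kappa s(W)/N'$.*

Apart from the marks, every point of this union lies in more than $N'$ intervals of arcs of $W$. Otherwise the cut point in the same gap between marks would have been taken, and the arc would be fixed. The intervals of $W$ have total length $2\kappa s(W)$, which proves (P1).

Call a taut contiguous subwalk of $\Gamma$ a *run*.

*(P2) If $W$ is a disjoint union of at most $r$ runs, then each subtask tracks a disjoint union of at most $r+2N'$ runs.*

Within a run of $W$, consider a maximal stretch of arcs that belong to the subtask between $(\lambda,X)$ and $(\lambda',X')$. The intervals of consecutive arcs intersect. So the stretch begins at the start of the run or directly after an arc of $X\cup X'$. There are at most $2N'$ such arcs, and subwalks of taut walks are taut. This proves (P2).

*Lemma VI.2:* Suppose that a task tracks a disjoint union $W$ of at most $r$ runs, and that $N'=\lceil8\kappa r/\varepsilon\rceil\le N$. Then at most $r$ rounds of splitting fix arcs of total size at least $\frac\varepsilon4s(W)$. Each resulting task tracks a disjoint union of at most $r+2rN'$ runs.

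*Proof:* Let $W_1,W_2,\dots$ be the runs of $W$. In round $j$, split all current subtasks with the bound $N'$ and with $x$ equal to the first vertex of $W_j$.

Sum (P1) over these subtasks. For this choice of $x$, the intervals of all arcs of $W$ that are still unfixed after round $j$ cover a length of at most

$$\mu=\frac{2\kappa s(W)}{N'}\le\frac{\varepsilon s(W)}{4r}.$$

Along $W_j$, the function $f$ moves from $0$ to $d(W_j)$. Each arc $a$ moves it by at most $s(a)$, and does so within $I(a)$. Hence the fixed arcs of $W_j$ have total size at least $d(W_j)-\mu$.

Moreover, the largest arc of $W_j$ is either fixed or has size at most $\mu$. By (4), the fixed arcs of $W_j$ therefore have total size at least

$$\max\{d(W_j),s_{\max}(W_j)\}-\mu\ \ge\ \tfrac\varepsilon2s(W_j)-\mu.$$

Summing over $j$ proves the first claim. The second follows from (P2). ■

To finish, choose an integer $p$ with $(\kappa+1)(1-\varepsilon/4)^p\le\varepsilon$, and define

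$$r_0=3,\qquad N_i=\lceil8\kappa r_i/\varepsilon\rceil,\qquad r_{i+1}=r_i+2r_iN_i.$$

Put $N=N_{p-1}$ and $d=r_0+\dots+r_{p-1}$. These constants depend only on $\varepsilon$ and $\kappa$.

Since $\Gamma$ is thin, it is a disjoint union of at most $r_0$ runs. Apply Lemma VI.2 to the initial task, then to every resulting task, and so on, $p$ times in all. The arcs that remain unfixed have total size at most $(1-\varepsilon/4)^ps(\Gamma)$. Applying (13) to the final tasks shows that $\mathrm{Solve}_d$ has loss at most $\varepsilon s(\Gamma)$ on the initial task. The procedure does not depend on $\Gamma$, so this holds for every legal thin closed walk from $u$ with $m$ steps. ■
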